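# QUADRATIC CONVERGENCE OF A STABILIZED SQP METHOD TO A FRITZ JOHN POINT UNDER SECOND-ORDER SUFFICIENCY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The superlinear convergence theory of stabilized sequential quadratic programming assumes that Lagrange multipliers exist at the solution. We remove this assumption by giving the objective a weight that is updated from the residual. The subproblem is otherwise unchanged. We assume Lipschitz continuous second derivatives and the second-order sufficient condition at one Fritz John multiplier, whose objective component may be zero. The starting point must be near the solution and this multiplier, and its objective value may exceed the optimal value by at most a small multiple of the initial weight. The subproblems then have local minimizers with suitably short steps, and every sequence of such steps converges Q-quadratically. The restriction on the objective value is automatic when the objective component is positive. When it is zero, no method can guarantee convergence from a full neighborhood.

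**AMS(MOS) subject classifications.** 90C30, 90C55, 90C33

## 1. Introduction.

We study the stabilized sequential quadratic programming (SQP) method of Wright [18] for the problem

$$\min \phi(z)\qquad\text{subject to } g(z)\le 0, \tag{1}$$

where $\phi:\mathsf R^n\to\mathsf R$ and $g:\mathsf R^n\to\mathsf R^m$ have locally Lipschitz second derivatives. Our concern is a local solution $z^*$ at which the Karush-Kuhn-Tucker (KKT) conditions may fail.

For $p=(\rho,\lambda)\in\mathsf R\times\mathsf R^m$, define

$$\mathcal L(z,p)=\rho\,\phi(z)+\lambda^Tg(z). \tag{2}$$

We call $\rho$ the *weight*. Every local solution satisfies the Fritz John conditions: for some $p^*=(\rho^*,\lambda^*)$,

$$\mathcal L_z(z^*,p^*)=0,\quad g(z^*)\le0,\quad (\lambda^*)^Tg(z^*)=0,\quad p^*\ge0,\quad p^*\ne0. \tag{3}$$

A Lagrange multiplier exists exactly when (3) has a solution with $\rho^*>0$. Let $\mathcal B=\{i\mid g_i(z^*)=0\}$, and let $\mathcal N$ contain the remaining indices. The Fritz John form of the second-order sufficient condition [3, 11] is

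$$w^T\mathcal L_{zz}(z^*,p^*)w>0\quad\text{for all } w\neq0 \text{ with } D\phi(z^*)^Tw\le0,\ \ Dg_{\mathcal B}(z^*)w\le0. \tag{4}$$

For $\rho^*>0$ this is the usual second-order sufficient condition.

The stabilized SQP subproblem at $(z,\lambda)$, for the objective $\rho^+\phi$ and a parameter $\mu>0$, is

$$\min_{\Delta z}\max_{\lambda^+\ge0}\ \rho^+D\phi(z)^T\Delta z+\tfrac12\Delta z^TW\Delta z+(\lambda^+)^T(g(z)+J\Delta z)-\tfrac12\mu\|\lambda^+-\lambda\|^2, \tag{5}$$

where $W=\mathcal L_{zz}(z,\rho^+,\lambda)$ and $J=Dg(z)$. The inner maximum is attained at

$$\lambda^+=\big(\lambda+(g(z)+J\Delta z)/\mu\big)_+, \tag{6}$$

so (5) amounts to minimizing the continuously differentiable function

$$\Phi(\Delta z)=\rho^+D\phi(z)^T\Delta z+\tfrac12\Delta z^TW\Delta z+\frac1{2\mu}\big\|(\mu\lambda+g(z)+J\Delta z)_+\big\|^2. \tag{7}$$

The ordinary method keeps the weight equal to one. Wright [18] proved its local quadratic convergence under the Mangasarian-Fromovitz constraint qualification, strict complementarity, and second-order sufficiency at every Lagrange multiplier. Hager [9] dropped the first two assumptions by using a stronger second-order condition. Fernández and Solodov [6] showed that (4) with $\rho^*>0$ is enough. For equality constraints, Izmailov and Solodov [14] need only a noncritical Lagrange multiplier. More recently, Hang and Sarabi [12] treated piecewise linear-quadratic composite problems, and Wu, Wang, and Hu [19] obtained a Q-quadratic primal rate by correcting the multipliers.

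All of these theorems start from a KKT pair. Indeed, Wright [18, Section 6] names the possible failure of the KKT conditions as the reason for retaining some constraint qualification. When they fail, the ordinary method can lose its fast rate.

**Example:** The problem

$$\min z\quad\text{subject to } z^2\le0$$

has no Lagrange multiplier at $z^*=0$, but (3) and (4) hold with $p^*=(0,1)$. With $z^+=z+\Delta z$, the ordinary iteration satisfies

$$1+2\lambda\Delta z+2z\lambda^+=0,\qquad \lambda^+=\big(\lambda+z(2z^+-z)/\mu\big)_+.$$

If $|z^+|\le|z|/2$ and $\lambda\ge0$, then $\lambda^+\le\lambda$. If this happened at all late iterations, the multipliers would be bounded, and the first equation would give $1=0$ in the limit. Hence no choice of the parameters $\mu>0$ makes the primal iterates converge Q-superlinearly.

We modify the method by including the weight in the iterate $v=(z,\rho,\lambda)$, where $(\rho,\lambda)\ge0$. Define the residual

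$$\eta=\eta(v)=\big\|\big(\mathcal L_z(z,\rho,\lambda),\ \min(\lambda,-g(z))\big)\big\|, \tag{8}$$

and, for a constant $K\ge1$, set

$$\mu=\eta,\qquad \rho^+=\rho\qquad\text{if }\eta\le\rho^3, \tag{9a}$$

$$\mu=\eta+\rho,\qquad\rho^+=K\mu^2\qquad\text{if }\eta>\rho^3. \tag{9b}$$

The method stops if $\mu=0$. Otherwise it moves to $v^+=(z+\Delta z,\rho^+,\lambda^+)$, where $\Delta z$ is a local minimizer of $\Phi$ with

$$\|(\Delta z,\lambda^+-\lambda)\|\le M\mu. \tag{10}$$

A localization condition of this kind is also used in [6, 7].

Our main result, Theorem 4.2, assumes only (3), (4), and the smoothness stated above. For suitable $M$ and $K$, it gives Q-quadratic convergence from every $v^0=(z^0,\rho_0,\lambda^0)$ near $(z^*,p^*)$ with $(\rho_0,\lambda^0)\ge0$ and

$$\phi(z^0)\le\phi(z^*)+\gamma\rho_0, \tag{11}$$

where $\gamma>0$ is a constant. Neither $K$ nor $M$ has to be estimated from the problem. One may take $K=\mu_0^{-1/2}$, where $\mu_0$ is the first value of $\mu$, and choose a local minimizer whose step is within a factor of two of the shortest.

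If $\rho^*>0$, then (11) holds and (9a) applies throughout a neighborhood. The method is then ordinary stabilized SQP, and we recover the quadratic convergence result of [6]. The new case is $\rho^*=0$. It includes sharp minimizers of problems with complementarity constraints that are not strongly stationary.

The idea of sending an objective weight to zero quadratically comes from the work of Byrd, Curtis, and Nocedal [5] on detecting infeasibility; see also [2, 4]. Their analysis concerns an infeasible stationary point that is a nondegenerate minimizer of the constraint violation. Methods based on higher-order regularity, such as [17], treat irregular problems by replacing the optimality system with a different one. We know of no earlier superlinear convergence result for the subproblem (5) at a solution without Lagrange multipliers.

The case $\rho^*=0$ does not follow by applying [6] with a zero objective. Condition (4) says nothing about directions along which $\phi$ increases. Thus the limiting feasibility problem can violate second-order sufficiency, the residual can vanish at other points arbitrarily close to $z^*$, and the subproblem with zero weight can lack a nearby stationary point. We show that a weight of $K\mu^2$ is large enough to exclude these directions and small enough to preserve the quadratic rate.

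Section 2 proves the estimate on which the analysis rests. Section 3 establishes the existence of steps satisfying (10), and Section 4 proves convergence. Section 5 treats equality and complementarity constraints. Section 6 explains why the restrictions on the starting point and on $K$ are needed.

## 2. Assumptions, Preliminary Results, and Notation.

The following assumption is in force in Sections 2–4.

ASSUMPTION 1. *The functions $\phi$ and $g$ have Lipschitz continuous second derivatives near $z^*$, and $v^*=(z^*,p^*)$ satisfies (3) and (4).*

Norms are Euclidean. We write

$$c=D\phi(z^*),\qquad A=Dg(z^*),\qquad H(p)=\mathcal L_{zz}(z^*,p),$$

and we let $A_{\mathcal I}$ denote the rows of $A$ indexed by $\mathcal I$. The multiplier cone and the error of $v=(z,p)$ are

$$\Lambda=\{(\rho,\lambda)\ge0\mid \rho c+A^T\lambda=0,\ \lambda_{\mathcal N}=0\},\qquad \delta(v)=\|z-z^*\|+\operatorname{dist}(p,\Lambda).$$

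We set $\omega=0$ if a Lagrange multiplier exists at $z^*$, and $\omega=1$ otherwise. The method does not use $\omega$.

The letter $C$ denotes a positive constant that can change from line to line. These constants, and those implicit in $O(\cdot)$, never depend on the iterate, on $\mu$, or on $K$. Since $\eta$ is locally Lipschitz and vanishes on $\{z^*\}\times\Lambda$, we have $\eta(v)\le C\delta(v)$ near $v^*$.

Hoffman's bound [13] states that the distance from $y$ to a nonempty polyhedron $\{y'\mid Ey'\le b\}$ is at most $C_E\|(Ey-b)_+\|$, where $C_E$ depends only on $E$. We use it in the following form.

LEMMA 2.1. *For each $p=(\rho,\lambda)\ge0$ there is $\hat p=((1-\omega)\rho,\hat\lambda)\in\Lambda$ such that*

$$\omega\rho\le\operatorname{dist}(p,\Lambda)\le\|p-\hat p\|\le C\big(\|\rho c+A^T\lambda\|+\|\lambda_{\mathcal N}\|\big)\le C\operatorname{dist}(p,\Lambda). \tag{12}$$

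*Proof.* If $\omega=1$, every element of $\Lambda$ has weight zero, and we apply Hoffman's bound to $\Lambda$. If $\omega=0$, we apply it to the system $A^T\hat\lambda=-\rho c$, $\hat\lambda\ge0$, $\hat\lambda_{\mathcal N}=0$, which is solvable for every $\rho\ge0$. The last inequality holds because the two linear maps involved vanish on $\Lambda$. □

The next lemma records two standard consequences of (4).

LEMMA 2.2. *There are constants $\sigma,C_0>0$ and a bounded neighborhood $\mathcal P$ of $p^*$ such that, for all $p\in\mathcal P$ and $w\in\mathsf R^n$,*

$$w^TH(p)w\ge\sigma\|w\|^2-C_0\big((c^Tw)_+^2+\|(A_{\mathcal B}w)_+\|^2\big). \tag{13}$$

*Moreover, for $z$ near $z^*$,*

$$\phi(z)\le\phi(z^*)\quad\Longrightarrow\quad\|z-z^*\|^2\le C\|g(z)_+\|. \tag{14}$$

*Proof.* For large $C_0$, the function

$$w^TH(p^*)w+C_0\big((c^Tw)_+^2+\|(A_{\mathcal B}w)_+\|^2\big)$$

is positive on the unit sphere, since otherwise a limit of unit vectors would violate (4). Let $2\sigma$ be its minimum there, and choose $\mathcal P$ so that $\|H(p)-H(p^*)\|\le\sigma$ on $\mathcal P$. This gives (13).

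Now let $x=z-z^*$ with $\phi(z)\le\phi(z^*)$. Then $(c^Tx)_+=O(\|x\|^2)$ and $\|(A_{\mathcal B}x)_+\|\le\|g(z)_+\|+O(\|x\|^2)$. Also

$$\tfrac12x^TH(p^*)x+O(\|x\|^3)=\mathcal L(z,p^*)-\mathcal L(z^*,p^*)\le\|\lambda^*\|\,\|g(z)_+\|.$$

Substituting these estimates in (13) gives (14). □

The central estimate concerns approximate solutions of the linearized optimality conditions. Under a weak upper bound on the objective slope $c^Tx$, it gives both an error bound and a much stronger bound on that slope.

LEMMA 2.3. *There is a constant $\gamma>0$ with the following property. Let $H=H(\bar p)$ with $\bar p\in\mathcal P$, let $\mathcal I\subseteq\mathcal B$, and let $p=(\rho,\lambda)\ge0$ have $\lambda_i=0$ for $i\notin\mathcal I$. Suppose that*

$$\|\rho c+Hx+A^T\lambda\|+\|A_{\mathcal I}x\|+\|(A_{\mathcal B}x)_+\|\le\tau. \tag{15}$$

*Then the orthogonal projection $d$ of $x$ onto $\ker A_{\mathcal I}$ satisfies*

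$$\|x-d\|\le C\tau,\qquad|\rho\,c^Td+d^THd|\le C\tau\|d\|. \tag{16}$$

*If in addition*

$$c^Tx\le\gamma\max(\rho,\|x\|)+\tau, \tag{17}$$

*then*

$$\|x\|+\operatorname{dist}(p,\Lambda)\le C(\tau+\omega\rho),\qquad c^Tx\le C\tau-\omega\rho/C. \tag{18}$$

*The constants do not depend on $\bar p$, $\mathcal I$, $p$, $x$, or $\tau$.*

*Proof.* The first part of (16) follows from $\|A_{\mathcal I}x\|\le\tau$, because there are finitely many sets $\mathcal I$. For the second, multiply $\rho c+Hx+A^T\lambda$ by $d^T$ and use $\lambda^TAd=0$. We also obtain $\|(A_{\mathcal B}d)_+\|\le C\tau$ and, with $\hat p$ as in Lemma 2.1,

$$\omega\rho\le\operatorname{dist}(p,\Lambda)\le\|p-\hat p\|\le C(\|d\|+\tau). \tag{19}$$

By (13) and (16),

$$\sigma\|d\|^2+\rho\,c^Td\le C_0(c^Td)_+^2+C\tau(\|d\|+\tau).$$

Choose $\gamma$ so that $C_0\gamma\le1$ and $C_0\gamma\|c\|\le\sigma/2$. Condition (17) gives $c^Td\le\gamma\rho+\gamma\|d\|+C\tau$. Multiplying by $C_0(c^Td)_+$, we find that

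$$C_0(c^Td)_+^2\le\rho(c^Td)_++\tfrac12\sigma\|d\|^2+C\tau\|d\|.$$

With $t=(-c^Td)_+$, the last two displays imply

$$\|d\|^2\le C(\rho t+\tau^2). \tag{20}$$

If $\omega=0$, then $\rho c=-A^T\hat\lambda$. Since $A_{\mathcal I}d=0$, $\hat\lambda_{\mathcal N}=0$, and $\lambda_i=0$ outside $\mathcal I$, we have

$$-\rho\,c^Td=\sum_{i\in\mathcal B\setminus\mathcal I}\hat\lambda_i(Ad)_i\le\|\hat\lambda-\lambda\|\,\|(A_{\mathcal B}d)_+\|\le C\tau(\|d\|+\tau).$$

Hence (20) gives $\|d\|\le C\tau$ if either $\omega=0$ or $t=0$. In these cases $\|x\|$, $\operatorname{dist}(p,\Lambda)$, and $\omega\rho$ are all $O(\tau)$ by (16) and (19), and (18) follows.

It remains to consider $\omega=1$ and $t>0$. From $t\le\|c\|\,\|d\|$ and (20) we get $\|d\|\le C(\rho+\tau)$, which gives the first part of (18). From (19) and (20) we get $\rho^2\le C(\rho t+\tau^2)$, so $\rho\le C(t+\tau)$. Since $c^Tx\le-t+C\tau$, the second part follows. □

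With this $\gamma$, we define

$$\mathcal U(\epsilon)=\{v=(z,\rho,\lambda)\mid \|v-v^*\|\le\epsilon,\ \ (\rho,\lambda)\ge0,\ \ \phi(z)\le\phi(z^*)+\gamma\rho\}. \tag{21}$$

Both rules in (9) give $\mu\le\eta+\eta^{1/3}$, so $\mu$ is uniformly small on $\mathcal U(\epsilon)$ when $\epsilon$ is small.

## 3. Step Size Estimates.

Our analysis of a step uses three properties of the parameters:

$$\delta(z,\rho^+,\lambda)\le R\mu,\qquad\rho^+\ge K\mu^2,\qquad\omega\rho^+\le\mu^{3/2}. \tag{22}$$

We first verify them for the rule (9). For $\rho^*>0$, the error bound in the next lemma is the known one of [7, 10].

LEMMA 3.1. *There are $R,\epsilon>0$ such that every $v\in\mathcal U(\epsilon)$ satisfies $\delta(v)\le R\mu$, with $\mu$ given by (9). If $\mu>0$ and $\omega=1$, then rule (9b) applies. If $\mu>0$ and $1\le K\le\mu^{-1/2}$, then (22) holds and $|\rho^+-\rho|\le\mu$.*

*Proof.* Let $x=z-z^*$ and $\mathcal I=\{i\mid\lambda_i>-g_i(z)\}$. For small $\epsilon$ we have $\mathcal I\subseteq\mathcal B$. Form $\lambda'$ from $\lambda$ by setting the components outside $\mathcal I$ to zero. By (8), each of $\|g_{\mathcal I}(z)\|$, $\|g(z)_+\|$, and $\|\lambda-\lambda'\|$ is at most $\eta$. Moreover,

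$$\mathcal L_z(z,p)=\rho c+A^T\lambda+H(p)x+O(\|x\|^2).$$

Thus (15) holds for the multiplier $(\rho,\lambda')$, with $H=H(p)$ and $\tau=C(\eta+\|x\|^2)$. By (21), condition (17) holds as well. We apply (18) and absorb the terms in $\|x\|^2$, noting that $\rho\le\epsilon$ when $\omega=1$. The result is

$$\delta(v)\le C(\eta+\omega\rho),\qquad\phi(z)-\phi(z^*)\le C\eta-\omega\rho/C. \tag{23}$$

Suppose that $\omega=1$. We claim that $\rho^2\le C\eta$. If $\phi(z)>\phi(z^*)$, then (23) gives $\rho\le C\eta$. Otherwise (14) gives $\|x\|^2\le C\eta$, while (19) gives $\rho\le C(\|x\|+\eta)$. The claim holds in both cases. Consequently, when $\omega=1$ and $\epsilon$ is small, the test $\eta\le\rho^3$ can be passed only if $\rho=\eta=0$. This proves the second assertion, and the first then follows from (23).

Finally, let $\mu>0$ and $1\le K\le\mu^{-1/2}$. Under (9a) we have $\omega=0$ and $\rho^+=\rho\ge\mu^{1/3}\ge\mu^{3/2}\ge K\mu^2$. Under (9b) we have $\rho^+=K\mu^2\le\mu^{3/2}$, and both $\rho$ and $\rho^+$ lie in $[0,\mu]$. Increasing $R$ by one gives (22). □

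For the rest of this section, $R$ is any fixed constant, on which $C$ may depend. We assume (22) and

$$\lambda\ge0,\qquad\|(z,\rho^+,\lambda)-v^*\|\le\epsilon,\qquad0<\mu\le\epsilon, \tag{24}$$

with $\epsilon$ small. Lemma 2.1 provides $\hat p=((1-\omega)\rho^+,\hat\lambda)\in\Lambda\cap\mathcal P$ within $O(\mu)$ of $(\rho^+,\lambda)$. With $H=H(\hat p)$, we have

$$W=H+O(\mu),\qquad J=A+O(\mu). \tag{25}$$

Given a trial step $\Delta z$, let $\lambda^+$ be as in (6), and put

$$x=z+\Delta z-z^*,\qquad\zeta=\lambda^+-\hat\lambda,\qquad s=g(z)+J\Delta z-\mu(\lambda^+-\lambda).$$

Then $s=\min(\mu\lambda+g(z)+J\Delta z,\,0)$. In particular $s\le0$, and $\lambda^+$ vanishes outside $\mathcal I=\{i\mid s_i=0\}$. Taylor's theorem gives

$$\mathcal L_z(z,\hat p)=H(z-z^*)+O(\mu^2),\qquad g(z)=g(z^*)+J(z-z^*)+O(\mu^2).$$

Since $D\Phi(\Delta z)=\rho^+D\phi(z)+W\Delta z+J^T\lambda^+$, it follows that

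$$D\Phi(\Delta z)=\omega\rho^+c+Wx+J^T\zeta+r_1, \tag{26a}$$

$$s=g(z^*)+Jx-\mu\zeta+r_2, \tag{26b}$$

where $r_1$ and $r_2$ are $O(\mu^2)$ and independent of $\Delta z$. If $x=O(\mu)$, then $s_{\mathcal N}<0$ for small $\epsilon$, so $\mathcal I\subseteq\mathcal B$ and $\zeta_{\mathcal N}=0$.

We use the following consequence twice. Suppose that $x$ and $\zeta$ are $O(\mu)$, and that $D\Phi(\Delta z)+\nu c=0$ for some $\nu\ge0$. Then (25), (26), and $A^T\hat\lambda=-(1-\omega)\rho^+c$ give

$$\|(\rho^++\nu)c+Hx+A^T\lambda^+\|+\|A_{\mathcal I}x\|+\|(A_{\mathcal B}x)_+\|\le C\mu^2, \tag{27}$$

which has the form (15).

The function $\Phi$ may be unbounded below. To construct a local minimizer, we minimize it subject to two auxiliary constraints,

$$\|x\|\le\mu,\qquad c^Tx\le T\mu^2, \tag{28}$$

and show that both are inactive. The constant $T\ge1$ is chosen below. We require $T^2\mu\le1$, which makes all constants in the following argument independent of $T$.

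The set (28) is compact and convex, and $x=0$ satisfies both inequalities strictly. A minimizer therefore exists and satisfies

$$D\Phi(\Delta z)+\nu c+\pi x=0,\qquad\nu,\pi\ge0,\qquad\nu\,c^Tx\ge0,$$

with $\pi=0$ if $\|x\|<\mu$. Multiplying by $x^T$ and using (22) and (26a), we obtain

$$x^TWx+\zeta^TJx\le C\mu^{3/2}\|x\|.$$

We bound both terms on the left from below. Since $\zeta^Ts=-\hat\lambda^Ts\ge0$ and $\zeta^Tg(z^*)=0$, equation (26b) gives

$$\zeta^TJx\ge\mu\|\zeta\|^2-C\mu^2\|\zeta\|.$$

Since $s\le0$, it also gives $\|(A_{\mathcal B}x)_+\|\le\mu\|\zeta\|+C\mu^2$. In addition, $(c^Tx)_+^2\le T^2\mu^4\le\mu^3$. By (13) and (25),

$$x^TWx\ge\sigma\|x\|^2-C\mu^2\|\zeta\|^2-C\mu^3.$$

For small $\mu$, the last three displays yield $\|x\|^2+\mu\|\zeta\|^2\le C\mu^3$, that is,

$$\|x\|\le C\mu^{3/2},\qquad\|\zeta\|\le C\mu. \tag{29}$$

Thus the first constraint in (28) is inactive, $\pi=0$, and (27) holds. Lemma 2.3 disposes of the second constraint.

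THEOREM 3.2. *Let Assumption 1 hold and let $R>0$. There are $M_0,K_0,\epsilon>0$ such that, whenever (22) and (24) hold with $K\ge K_0$, the function $\Phi$ has a local minimizer with*

$$\|(\Delta z,\lambda^+-\lambda)\|\le M_0\mu.$$

*Proof.* If $K\ge T/\gamma$, the minimizer constructed above has

$$c^Tx\le T\mu^2\le\gamma\rho^+\le\gamma(\rho^++\nu).$$

This is (17) for the multiplier $(\rho^++\nu,\lambda^+)$. By (27) and (18), we have $c^Tx\le C'\mu^2$, with $C'$ independent of $T$.

Now fix $T=C'+1$ and $K_0=T/\gamma$, and reduce $\epsilon$ so that $T^2\epsilon\le1$. Both constraints in (28) are then inactive, so $\Delta z$ is an unconstrained local minimizer. The step bound follows from (29), because $z-z^*$ and $\lambda-\hat\lambda$ are $O(\mu)$. □

## 4. Local Convergence.

The constraints (28) involve $z^*$ and cannot be imposed in a computation. We therefore show that *every* local minimizer satisfying (10) reduces the error quadratically. In this section, constants may also depend on $M$.

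Assume (22) and (24), and let $\Delta z$ be such a minimizer. Then $x$ and $\zeta$ are $O(\mu)$, so (27) holds with $\nu=0$.

In the last term of (7), replace the squared positive parts by squares for $i\in\mathcal I$, and by zero for $i\notin\mathcal I$. The resulting quadratic equals $\Phi$ at $\Delta z$ and is at least $\Phi$ nearby. It therefore has a local minimum at $\Delta z$, and so

$$W+\mu^{-1}J_{\mathcal I}^TJ_{\mathcal I}\quad\text{is positive semidefinite}. \tag{30}$$

Let $d$ be the projection of $x$ onto $\ker A_{\mathcal I}$. By (25), $\|J_{\mathcal I}d\|\le C\mu\|d\|$. Since $\|d\|\le\|x\|\le C\mu$, condition (30) implies

$$d^THd\ge-C\mu\|d\|^2\ge-C\mu^2\|d\|.$$

Substitution in (16) gives $\rho^+c^Td\le C\mu^2\|d\|$. Dividing by $\rho^+\ge K\mu^2$ and using $\|x-d\|\le C\mu^2$, we arrive at

$$c^Tx\le(C/K)\|x\|+C\mu^2. \tag{31}$$

THEOREM 4.1. *Let Assumption 1 hold and let $R,M>0$. There are $K_1,C_1,\epsilon>0$ such that, whenever (22) and (24) hold with $K\ge K_1$, every local minimizer of $\Phi$ satisfying (10) yields*

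$$\delta(v^+)\le C_1(\mu^2+\omega\rho^+),\qquad\phi(z+\Delta z)-\phi(z^*)\le C_1\mu^2-\omega\rho^+/C_1. \tag{32}$$

*Proof.* For large $K$, (27) and (31) give (15) and (17) for the multiplier $(\rho^+,\lambda^+)$, with $\tau=C\mu^2$. Both estimates now follow from (18), because $\phi(z+\Delta z)-\phi(z^*)=c^Tx+O(\mu^2)$. □

Local minimality entered only through stationarity and (30), both of which can be checked directly. If $\rho^*>0$, even (30) is unnecessary, since $c^Tx=O(\mu)$ already implies (17).

We can now prove the main result. We write $v^k=(z^k,\rho_k,\lambda^k)$, and we regard a terminated sequence as constant from then on.

THEOREM 4.2. *Let Assumption 1 hold. Let $M\ge M_0$, where $M_0$ corresponds to the constant $R$ of Lemma 3.1. There are $\epsilon_0,\bar K,C>0$ with the following properties. Let $v^0\in\mathcal U(\epsilon_0)$. If $\mu_0=0$, then $z^0=z^*$. Otherwise $\mu_0^{-1/2}\ge\bar K$, and the following statements hold for every $K\in[\bar K,\mu_0^{-1/2}]$.*

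*(i) Every subproblem encountered has a local minimizer satisfying (10).*

*(ii) However these minimizers are chosen, the iterates converge to a point $v^\infty=(z^*,p^\infty)$ with $0\ne p^\infty\in\Lambda$, and*

$$\|v^{k+1}-v^\infty\|\le CK\|v^k-v^\infty\|^2\qquad\text{for all }k\ge0.$$

*(iii) If no Lagrange multiplier exists at $z^*$, the primal iterates have Q-order exactly two:*

$$0<C^{-1}K\|z^k-z^*\|^2\le\|z^{k+1}-z^*\|\le CK\|z^k-z^*\|^2\qquad\text{for all }k\ge1.$$

*Proof.* Set $\bar K=\max(1,K_0,K_1,C_1/\gamma,2C_1^2)$. Choose $\epsilon<\|p^*\|$ so small that Lemma 3.1 and Theorems 3.2 and 4.1 apply at every $v\in\mathcal U(\epsilon)$ with $\mu>0$ and $\bar K\le K\le\mu^{-1/2}$.

Consider one step from such a point. The step exists by Theorem 3.2, and $\|v^+-v\|\le(M+1)\mu$. By (22) and (32),

$$\phi(z+\Delta z)-\phi(z^*)\le(C_1/K)\rho^+\le\gamma\rho^+,$$

so the objective condition in (21) is preserved.

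Let $\eta^+$ and $\mu^+$ be the values at $v^+$, and recall that $\eta^+\le C\delta(v^+)$. If (9b) was used, then $\mu^+\le\eta^++\rho^+\le CK\mu^2$. If (9a) was used, then $\omega=0$ and $\eta^+\le C\eta^2\le\eta\le(\rho^+)^3$ for small $\epsilon$. In that case (9a) is used again, and $\mu^+=\eta^+$. After reducing $\epsilon$ if necessary, we have in both cases

$$\mu^+\le CK\mu^2\le C\mu^{3/2}\le\mu/2,\qquad K\mu^2\le\mu/2. \tag{33}$$

Choose $\epsilon_0$ so that $\epsilon_0+2(M+1)\mu_0\le\epsilon$ and $\bar K^2\mu_0\le1$ for all $v^0\in\mathcal U(\epsilon_0)$. The assertion for $\mu_0=0$ follows from Lemma 3.1. For $\mu_0>0$, induction using (33) shows that all iterates lie in $\mathcal U(\epsilon)$ and satisfy $K^2\mu_k\le1$. This proves (i). The steps are summable, so the iterates have a limit $v^\infty$, and

$$\|v^k-v^\infty\|\le2(M+1)\mu_k. \tag{34}$$

Lemma 3.1 gives $\delta(v^\infty)=0$, and $p^\infty\ne0$ because $\epsilon<\|p^*\|$.

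We next bound $\mu_k$ by the distance to the limit. Under (9a), $\mu_k=\eta(v^k)\le C\|v^k-v^\infty\|$. If (9b) is used at iteration $k$, all later weights are at most $K\mu_k^2\le\mu_k/2$, and so is their limit $\rho_\infty$. Hence

$$\mu_k=\eta(v^k)+\rho_k\le\eta(v^k)+|\rho_k-\rho_\infty|+\mu_k/2,$$

and again $\mu_k\le C\|v^k-v^\infty\|$. Together with (33) and (34), this proves (ii).

Finally, let $\omega=1$. The weights $\rho_k$ are positive for $k\ge1$, and $\rho_k\le\delta(v^k)\le R\mu_k$. Thus the method does not terminate, and by Lemma 3.1 it always uses (9b). For $k\ge1$, (32) and the choice of $\bar K$ give

$$\delta(v^k)\le2C_1\rho_k,\qquad\phi(z^k)-\phi(z^*)\le-\rho_k/(2C_1).$$

Since $\phi$ is locally Lipschitz, both $\|z^k-z^*\|$ and $\mu_k=\eta(v^k)+\rho_k$ lie between $\rho_k/C$ and $C\rho_k$. Part (iii) follows from $\rho_{k+1}=K\mu_k^2$. □

The one-step estimates also tolerate evaluation errors. Suppose that $D\phi(z)$, $g(z)$, $J$, and the symmetric matrix $W$ are computed with errors of norm at most $\mathbf u\le\mu^2$, and that the resulting subproblem is solved exactly. The errors can be absorbed into (25) and into the vectors $r_1,r_2$ of (26). Theorems 3.2 and 4.1 therefore remain true.

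In particular, suppose that $\omega=1$ and that an iterate near $v^*$ has error $O(\sqrt{\mathbf u})$. For small $\mathbf u$, one step with $\mu=\sqrt{\mathbf u}$ and $\rho^+=\max(K_0,K_1)\mathbf u$ satisfies (22) and reduces the error to $O(\mathbf u)$. This can be much smaller than the sensitivity of the problem would suggest. In the example of Section 1, changing the constraint to $z^2\le\mathbf u$ moves the minimizer by $\sqrt{\mathbf u}$.

## 5. Equality and Complementarity Constraints.

Because no constraint qualification is used, an equality $h(z)=0$ may be written as $h(z)\le0$, $-h(z)\le0$. We split its multiplier $\xi$ into $\xi_+$ and $(-\xi)_+$. Neither the Lagrangian nor the cone in (4) changes, so Theorem 4.2 covers problems with equality constraints.

A natural class of problems that can lack Lagrange multipliers is

$$\min\phi(z)\quad\text{subject to } g(z)\le0,\ \ -a(z)\le0,\ \ -b(z)\le0,\ \ a(z)^Tb(z)\le0. \tag{35}$$

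Fletcher, Leyffer, Ralph, and Scholtes [8] analyze SQP for such problems at strongly stationary points, which are the points where Lagrange multipliers for (35) exist.

At a feasible point $z^*$, write $a^*=a(z^*)$, $b^*=b(z^*)$, $\alpha=Da(z^*)w$, and $\beta=Db(z^*)w$. The linearized cone $\mathcal T$ consists of the directions $w$ for which $Dg_{\mathcal B}(z^*)w\le0$ and

$$\alpha_i=0\ \text{ if } b_i^*>0,\qquad\beta_i=0\ \text{ if } a_i^*>0,\qquad\min(\alpha_i,\beta_i)=0\ \text{ if } a_i^*=b_i^*=0.$$

We call $z^*$ *sharp* if $D\phi(z^*)^Tw>0$ for all nonzero $w\in\mathcal T$.

COROLLARY 5.1. *Suppose that the data of (35) have Lipschitz second derivatives near a sharp point $z^*$. Then Assumption 1 holds for (35) with $p^*=(0,0,b^*,a^*,1)$. Hence Theorem 4.2 applies from $z^0$ and*

$$p^0=(\rho_0,\,0,\,b(z^0)_+,\,a(z^0)_+,\,1),$$

*provided that $\|z^0-z^*\|$ and $\rho_0\ge0$ are small enough and (11) holds.*

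*Proof.* Since $(a^*)^Tb^*=0$, we have $\mathcal L(z,p^*)=(a(z)-a^*)^T(b(z)-b^*)$. Thus (3) holds, and the quadratic form in (4) is $2\alpha^T\beta$.

Let $w\ne0$ lie in the cone of (4) for problem (35). Then $\alpha_i\ge0$ when $a_i^*=0$, $\beta_i\ge0$ when $b_i^*=0$, and $(b^*)^T\alpha+(a^*)^T\beta\le0$. These inequalities force $\alpha_i=0$ when $b_i^*>0$, and $\beta_i=0$ when $a_i^*>0$. Every product $\alpha_i\beta_i$ is therefore nonnegative. If all were zero, we would have $w\in\mathcal T$ and $D\phi(z^*)^Tw\le0$, contrary to sharpness. □

Consider, for instance, the example of Scheel and Scholtes [16]:

$$\min z_1+z_2-z_3\quad\text{subject to } z_3\le4z_1,\ \ z_3\le4z_2,\ \ z_1,z_2\ge0,\ \ z_1z_2\le0.$$

The feasible set equals $\mathcal T$, and on it the objective equals $|z_1|+|z_2|+|z_3|$. The origin is therefore sharp. It has no Lagrange multiplier, because the descent direction $(1,1,4)$ satisfies the linearization of every inequality. By Theorem 4.2(iii), the primal iterates converge Q-quadratically from the starting points of Corollary 5.1.

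## 6. Discussion.

We first show that some restriction such as (11) is unavoidable. The example is modeled on one of Robinson [15], in which local minimizers accumulate. Let $\chi(t)=e^{-1/t^2}\sin^2(1/t)$, with $\chi(0)=0$, and consider

$$\min z_1\quad\text{subject to } -z_2\le0,\quad(z_1-z_2)^2+\chi(z_2)\le0.$$

Assumption 1 holds at the origin with $p^*=(0,0,1)$, because $2(w_1-w_2)^2>0$ whenever $w\ne0$ and $w_1\le0\le w_2$. It also holds, with the same $p^*$, at each point $y^j=(1,1)/(j\pi)$, where the Hessian of the second constraint is positive definite.

Suppose that a method converged to $z^*$ from a full neighborhood of every pair $(z^*,p^*)$ satisfying Assumption 1. Started at $(y^j,p^*)$ with $j$ large, it would have to converge both to $y^j$ and to the origin. No such method exists.

Condition (11) is nevertheless easy to meet. It holds at any $z^0$ near $z^*$ if $\rho_0$ is a large enough multiple of $\|z^0-z^*\|$. It also holds along the quadratic penalty path. Let $z(t)$ minimize $t\phi+\frac12\|g_+\|^2$ over a small closed ball about $z^*$. Then $\phi(z(t))\le\phi(z^*)$, and $z(t)\to z^*$ as $t\downarrow0$ by (14). Stationarity shows that the limit points of the normalized vectors $(t,g(z(t))_+)$ lie in $\Lambda$. If one of them satisfies (4), the corresponding subsequence eventually supplies starting points for Theorem 4.2.

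Next, no single value of $K$ works for all problems. For $\kappa\ge1$, consider

$$\min z\quad\text{subject to } -z\le0,\quad\kappa z^3-z^2\le0.$$

Assumption 1 holds at $z^*=0$ with $p^*=(0,0,1)$, since the cone in (4) is trivial. The point $v=(-t,0,0,1)$ lies in $\mathcal U(\epsilon)$ for small $t>0$, and there $\mu=\sqrt5\,t+O(t^2)$. For $x=\Delta z-t$ with $|x|\le1/2$, the equation $D\Phi(\Delta z)=0$ reads

$$(2+O(t))x+(-x)_+/\mu=\rho^+-\big(3\kappa-2/\sqrt5\big)t^2+O(t^3).$$

For small $t$ the left side is nonnegative, while the right side is negative if $\rho^+\le(2\kappa/5)\mu^2$. The subproblem then has no stationary point in this range. In particular, the weight in (9b) cannot be replaced by zero or by any quantity that is $o(\mu^2)$.

Two limitations remain. First, as in [6], the subproblem can be nonconvex. We prove that a suitable local minimizer exists, but we do not bound the work needed to find it. Second, a single multiplier must satisfy (4) in all critical directions. We do not treat the more general condition in which the multiplier depends on the direction, which Anitescu [1] handles under a constraint qualification with quadratically constrained subproblems. Nor do we treat solutions whose optimality depends on third or higher derivatives, such as the tip of the Kuhn-Tucker cusp.
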